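# Separate Principal Component Truncation Can Be Inconsistent for Two Correlated Functional Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Generalized linear models with several functional predictors are commonly fitted after truncating each predictor to its own leading principal components. We determine when this recovers the coefficient functions. We consider two jointly Gaussian predictors with regularly spaced eigenvalues of order $j^{-2a}$, and an unknown link under which the response is correlated with the index. Let $s$ be the smoothness of the coefficients and $\kappa>0$ the polynomial order of collinearity between the curves. Suitable truncation levels give consistency if $s\ge\kappa$. We show that this threshold is exact in an identifiable design, which can consist of two partly coinciding Brownian motions plus smoother independent noise. If $s<\kappa$, then for a dense set of coefficients the target of the truncated model becomes orthogonal to the truth as both levels grow. Least squares on the estimated scores is then inconsistent for every data-driven choice of levels up to $n/2$. If $s>\kappa$, its best worst-case rate exponent is $(s-\kappa)/(2s+2a+1)$. The minimax exponent $s/(2s+2a+2\kappa+1)$ is larger, and it is attained by fitting first and truncating afterwards.

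**Keywords:** functional data analysis; unknown link function; principal components; collinearity; minimax rate

**MSC:** 62R10; 62G20

## 1. Introduction

In 2005, Müller and Stadtmüller [1] fitted generalized functional linear models, with known or unknown link, by truncating the predictor to finitely many scores. In 2007, Hall and Horowitz [2] proved that principal component regression attains the minimax rate for the coefficient function of one predictor. In 2012, Dou et al. [3] extended this to exponential families.

In 2013, Lian [4], and in 2016, Kong et al. [5], truncated several curves separately, under conditions that keep the curves away from collinearity. In 2023, Xiao, Li and Liu [6] combined separate truncation with an unknown link and interpreted the fitted coefficient functions of temperature and air quality. Their conditions do not restrict the dependence between the curves, and they name this correlation as an unresolved issue. Kernel-based regularization, which is a different method, was analyzed in 2022 for one Gaussian curve and an unknown link [7], and in 2026 for several curves and a linear link [8].

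In 1980, Seidman [9] constructed an ill-posed equation whose least squares solutions diverge along a given sequence of subspaces. Statistical sieve theory excludes such behavior by stability conditions [10,11]. In 2014, Adcock et al. [12] analyzed the instability of trigonometric approximation on part of a period. The mechanism found here is related to both examples. However, our subspaces are the curves' own estimated eigenspaces, and one fixed coefficient has to defeat every pair of truncation levels.

In summary, these works do not say whether separate truncation can disentangle two curves whose effects are identifiable but nearly collinear. We answer this for Gaussian predictors with regularly spaced eigenvalues of order $j^{-2a}$, collinearity of order $\kappa>0$, coefficients of smoothness $s$, and a response correlated with the index.

- Separate truncation can be made consistent for all such designs and coefficients if and only if $s\ge\kappa$. This holds for the target of the truncated unknown-link model and for least squares on estimated scores (Theorems 1–3).
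- Above the threshold, least squares still loses a power of $n$ in the worst case, even if an oracle chooses both levels (Theorem 3).
- Reversing the order of fitting and truncation attains the minimax rate, without knowledge of the link or the covariance (Theorems 1 and 4).

Section 2 lists the published tools. Section 3 gives the model and estimators, and Section 4 proves the results. Section 5 applies them to Brownian curves, and Section 6 states their limits.

## 2. Preliminaries

(1) Brillinger [13] observed the following. Let $X$ be centered Gaussian with covariance $\Gamma$, and let $E(Y\mid X)$ be a function of $\eta=\langle\beta,X\rangle$. Then $E(YX)=\theta\Gamma\beta$, where $\theta=E(Y\eta)/E\eta^2$.

(2) Koltchinskii and Lounici [14] proved that the sample covariance of $n$ centered Gaussian vectors in a Hilbert space satisfies
$$E\|\hat\Sigma-\Sigma\|\le C\{(\|\Sigma\|\operatorname{tr}\Sigma/n)^{1/2}+\operatorname{tr}\Sigma/n\}.$$

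(3) The least singular value of an $N\times p$ standard Gaussian matrix, $N\ge p$, exceeds $\sqrt N-\sqrt p-t$ with probability at least $1-e^{-t^2/2}$ [15].

(4) If $Q\ge0$ is a polynomial of degree at most four in Gaussian variables, or an $L^2$ limit of such polynomials, then $P(Q>t\,EQ)\le C_pt^{-p}$ for every $p\geq1$ [16].

(5) For a real polynomial $P$ of degree less than $N$ and complex $z$,
$$|P(z)|\le N\varrho^N\Big(\tfrac12\int_{-1}^1P^2\Big)^{1/2},\qquad \varrho=\max|z\pm\sqrt{z^2-1}|.$$
This follows from the Legendre expansion and Laplace's integral [17].

(6) The function $w(x)=\exp\{-(x(1-x))^{-3}\}1_{(0,1)}(x)$ is Gevrey of order $4/3$. Its Fourier transform is therefore bounded by $C\exp(-c|x|^{3/4})$ [18].

## 3. Model and Estimation

### 3.1. Notation

Let $X=(X_1,X_2)$ be centered Gaussian in $H=L^2[0,1]^2$, with injective covariance $\Gamma$. The covariance $\Gamma_i$ of $X_i$ has eigenvalues $\lambda_{ij}$ and a complete orthonormal system of eigenfunctions $\phi_{ij}$. For $h\in H$, write $h_{ij}=\langle h_i,\phi_{ij}\rangle$.

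**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\Vert h\Vert_t^2$ | $\sum_{i,j}j^{2t}h_{ij}^2$, with $\Vert h\Vert=\Vert h\Vert_0$ |
| $N(h)^2$ | $\langle\Gamma h,h\rangle$, the squared prediction norm |
| $m=(m_1,m_2)$ | truncation levels |
| $V_m$ | the $h$ with $h_{ij}=0$ for $j>m_i$ |
| $\Pi_m$, $P_m$ | orthogonal projections onto $V_m$ in $\Vert\cdot\Vert$ and in $N$, respectively |

A scalar subscript $l$ means $m=(l,l)$. Hats denote the same objects formed from the sample covariance $\hat\Gamma$. The constants $c,C>0$ may change from line to line.

### 3.2. Model

We observe $n$ independent copies $(X^{(k)},Y_k)$ of $(X,Y)$. The conditional law of $Y$ depends on $X$ only through
$$\eta=\int X_1\beta_1+\int X_2\beta_2,\qquad E(Y\mid X)=g(\eta),$$
where $g$ is unknown and $\beta\neq0$. We assume throughout that
$$EY^4<\infty,\qquad \theta=E(Y\eta)/E\eta^2\ne0,\qquad E(Y-\theta\eta)^2>0. \tag{1}$$
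A binary response with any nonconstant monotone link satisfies (1). The scale of $\beta$ is not identified, but $\theta\beta$ is. We omit the scalar predictors of [6].

Put $\beta_m=P_m\beta$. The variable $\eta-\langle\beta_m,X\rangle$ is independent of the retained scores. Hence
$$E(Y\mid\text{retained scores})=g_m(\langle\beta_m,X\rangle),$$
where $g_m$ is $g$ convolved with a centered normal law. By item (1) of Section 2, a nonzero $\beta_m$ is the only direction in $V_m$ with this property.

Thus the truncated unknown-link model is exactly correct. Every Fisher-consistent fit of it targets the direction of $\beta_m$.

### 3.3. Estimation

Let $\hat b=n^{-1}\sum_kY_kX^{(k)}$. The usual estimator truncates and then fits.

**Step 1.** Compute the first $m_i$ sample principal components of each $X_i$.

**Step 2.** Regress $Y$ on their scores by least squares, obtaining $\hat\beta_m\in\hat V_m$.

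This is the link-free estimator of [13], and the identity-link pass that starts the iteration in [6]. Call $m$ *admissible* if $m_1,m_2\le n/2$ and the fit is unique.

The alternative estimator fits and then truncates.

**Step 1′.** On one half of the data, compute $\check\beta=(\hat\Gamma+l/n)^{-1}\hat b$.

**Step 2′.** Compute $\hat\Pi_l$ on the other half, and report $\tilde\beta=\hat\Pi_l\check\beta$.

## 4. Asymptotic Properties

The following conditions are assumed, with $a>1/2$, $\kappa>0$, $s>0$ and $K<\infty$.

- (C1) $K^{-1}j^{-2a}\le\lambda_{ij}\le Kj^{-2a}$ and $\lambda_{ij}-\lambda_{i,j+1}\ge K^{-1}j^{-2a-1}$.
- (C2) $N(h)^2\ge K^{-1}\|h\|_{-a-\kappa}^2$ for all $h\in H$.
- (C3) $\|\beta\|_s<\infty$.

**Remark 1.** (C1) is the standard spacing condition of [2], with two-sided eigenvalue bounds. With $\kappa=0$, (C2) would say that the maximal canonical correlation of the curves is below one. With $\kappa>0$, canonical correlations may approach one polynomially fast, while the effects remain identifiable.

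### 4.1. Asymptotic Convergence of $\hat\beta$ and $\tilde\beta$

Set $l_n=\lfloor n^{1/(2a+2\kappa+1)}\log n\rfloor$. The first lemma uses the relative perturbation method of [19].

**Lemma 1.** *There are $c_0>0$ and events $\Omega_n$, determined by $\hat\Gamma$, with $P(\Omega_n)\to1$, on which*
$$\tfrac12(\Gamma+n^{-1})\le\hat\Gamma+n^{-1}\le2(\Gamma+n^{-1}). \tag{2}$$
*On $\Omega_n$, for all $l\le l_n$, we also have $\hat\lambda_{il}\ge\lambda_{i,l+1}$, $\hat\lambda_{i,l+1}\le\lambda_{il}$, and*
$$\|\hat\Pi_l-\Pi_l\|\le n^{-c_0}l^{-\kappa},\qquad \hat N((\hat\Pi_l-\Pi_l)h)\le Cn^{-c_0}l^{-a-\kappa}\|h\|\quad(h\in V_l\cup\hat V_l). \tag{3}$$

**Proof.** Since $\Gamma\le2(\Gamma_1\oplus\Gamma_2)$, the covariance of $(\Gamma+n^{-1})^{-1/2}X$ has norm at most one and trace $O(n^{1/(2a)})=o(n)$. Item (2) of Section 2 gives (2).

Let $x=(\lambda_{il}+\lambda_{i,l+1})/2$, $S=\Gamma_i-x$ and $\Theta=|S|^{-1/2}(\hat\Gamma_i-\Gamma_i)|S|^{-1/2}$. By (C1),
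$$E\|\Theta\|_{HS}^2\le\frac3n\Big(\sum_j\frac{\lambda_{ij}}{|\lambda_{ij}-x|}\Big)^2\le\frac{Cl^2\log^2(l+1)}n .$$
Now $(1+\kappa)/(2a+2\kappa+1)<1/2$. By item (4) and a union bound, $\|\Theta\|\le n^{-c_0}l^{-\kappa}\le1/2$ for both $i$ and all $l\le l_n$, with probability tending to one.

With $R_t=(S+\mathrm it)^{-1}$,
$$(\hat\Gamma_i-x+\mathrm it)^{-1}-R_t=-R_t|S|^{1/2}\Theta(I+|S|R_t\Theta)^{-1}|S|^{1/2}R_t .$$
Integrate this identity, using $\operatorname{sign}S=\pi^{-1}\,\mathrm{p.v.}\!\int R_t\,dt$ and $\int\||S|^{1/2}R_tf\|^2dt=\pi\|f\|^2$. The spectral projections of $\hat\Gamma_i$ and $\Gamma_i$ above $x$ then differ by at most $\|\Theta\|$. Both therefore have rank $l$. This proves the eigenvalue bounds and the first part of (3).

The quadratic form of $\hat\Gamma_i-x$ is nonpositive on the complement of the first $l$ sample eigenfunctions. Since $\|\Theta\|<1$, the same holds on the complement of the first $l$ true eigenfunctions. Each component of $(\hat\Pi_l-\Pi_l)h$ lies in one of these complements. The bound $\hat\Gamma\le2(\hat\Gamma_1\oplus\hat\Gamma_2)$ completes (3). □

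**Lemma 2.** *Without changing the law of $(\hat\Gamma,\hat b)$, we may take*
$$Y_k=\alpha\langle\beta,X^{(k)}\rangle+\rho z_k .$$
*Here $z\sim N(0,I_n)$ is independent of the predictors, $\alpha=\theta+O_P(n^{-1/2})$, and $\rho$ converges in probability to a positive constant. Thus, simultaneously for all admissible $m$,*
$$\hat\beta_m=\alpha\hat P_m\beta+\rho\hat z_m, \tag{4}$$
*where $\hat z_m$ is the least squares fit to $z$.*

**Proof.** Write $X=\eta\Gamma\beta/E\eta^2+X^\perp$, where $X^\perp$ is Gaussian and independent of $(\eta,Y)$. Decompose the sample vectors as $\mathbf Y=\alpha_0\boldsymbol\eta+\mathbf e$, with $\mathbf e\perp\boldsymbol\eta$.

Draw $z$ independently, let $z_\perp$ be its component orthogonal to $\boldsymbol\eta$, and put $\rho=|\mathbf e|/|z_\perp|$. Apply to the sample an orthogonal map of $\mathbb R^n$ that fixes $\boldsymbol\eta$ and sends $\mathbf e$ to $\rho z_\perp$. This preserves $(\hat\Gamma,\hat b)$ and the conditional law of the predictors given $(\boldsymbol\eta,\mathbf Y,z)$.

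The response becomes $\alpha\boldsymbol\eta+\rho z$, where $\alpha=\alpha_0-\rho\langle z,\boldsymbol\eta\rangle/|\boldsymbol\eta|^2$. The limits follow from (1). □

Given the predictors, $\hat z_m$ is centered Gaussian. Its covariance is $n^{-1}$ times the inverse of the compression of $\hat\Gamma$ to $\hat V_m$.

**Lemma 3.** *For $2\le l\le l_n$ and $h$ independent of $\hat\Gamma$,*
$$\|\hat\Pi_l(I-\Pi_{2l})h\|=O_P\big(l^{2a}n^{-1/2}\|(I-\Pi_{2l})h\|_{-a}\big),$$
$$\|(I-\hat\Pi_l)\Pi_{\lfloor l/2\rfloor}h\|=O_P(l^an^{-1/2}\|h\|).$$

**Proof.** Work on $\Omega_n$ with one curve at a time, and put $\Xi=\hat\Gamma_i-\Gamma_i$. Iterating $\hat\Gamma_i=\Gamma_i+\Xi$ gives
$$\hat\Pi_l(I-\Pi_{2l})=\sum_{p\ge0}\hat\Gamma_i^{-p-1}\hat\Pi_l\,\Xi\,\Gamma_i^p(I-\Pi_{2l}),$$
$$(I-\hat\Pi_l)\Pi_{\lfloor l/2\rfloor}=-\sum_{p\ge0}\hat\Gamma_i^p(I-\hat\Pi_l)\,\Xi\,\Gamma_i^{-p-1}\Pi_{\lfloor l/2\rfloor}.$$
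The series converge geometrically by Lemma 1, because $\lambda_{i,2l+1}/\lambda_{i,l+1}$ and $\lambda_{il}/\lambda_{i,\lfloor l/2\rfloor}$ are at most $1-c$. Apply $E\|\Xi f\|^2\le C\langle\Gamma_if,f\rangle/n$ to each term. □

**Theorem 1.** *Assume (1) and (C1)–(C3).*

*(i) As $l\to\infty$, $\|\beta_{(l,l)}-\beta\|=o(l^{\kappa-s})$. Also $N(\beta_m-\beta)=o(l^{-s-a})$ for $\min(m_1,m_2)=l$.*

*(ii) If $l\to\infty$ and $l\le l_n$, then*
$$\|\hat\beta_{(l,l)}-\theta\beta\|=o_P(l^{\kappa-s})+O_P\big((l^{2a+2\kappa+1}/n)^{1/2}\big).$$
*Suitable levels therefore give consistency when $s\ge\kappa$, and the rate $n^{-(s-\kappa)/(2s+2a+1)}$ when $s>\kappa$.*

*(iii) For every $s>0$, the choice $l\asymp n^{1/(2s+2a+2\kappa+1)}$ gives*
$$\|\tilde\beta-\theta\beta\|=O_P\big(n^{-s/(2s+2a+2\kappa+1)}\big).$$
*This is uniform over the models with $\|\beta\|_s\le K$, $EY^4\le K$ and $E\eta^2\ge1/K$.*

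**Proof.** (i) On $V_l$, (C2) gives $\|h\|\le Cl^{a+\kappa}N(h)$. Apply this to $\beta_{(l,l)}-\Pi_l\beta=P_l(I-\Pi_l)\beta$, and use
$$N((I-\Pi_l)\beta)\le Cl^{-a}\|(I-\Pi_l)\beta\|=o(l^{-a-s}).$$
The last bound also proves the second claim.

(ii) By (2), (3) and $l^{2a+2\kappa}=o(n)$, we have $\|h\|\le Cl^{a+\kappa}\hat N(h)$ on $\hat V_l$. As in (i), $\|\hat P_l\beta-\beta\|\le Cl^\kappa\|(I-\hat\Pi_l)\beta\|$. Lemma 3 gives
$$\|(I-\hat\Pi_l)\beta\|=o(l^{-s})+O_P(l^an^{-1/2}). \tag{5}$$
The conditional mean of $\|\hat z_l\|^2$ is at most $Cl^{2a+2\kappa+1}/n$. Now use (4).

(iii) Constants aside, let each half have size $n$, and put $\mu=l/n$. By Lemma 2, $h=\check\beta-\alpha\beta$ equals $\alpha b+\rho v$. Here $b=-\mu(\hat\Gamma+\mu)^{-1}\beta$, and $v$ is conditionally centered with covariance at most $(\hat\Gamma+\mu)^{-1}/n$.

Let $\Gamma_*$ be diagonal with entries $j^{-2a-2\kappa}+\mu$. By (2) and (C2), $\hat\Gamma+\mu\ge c\Gamma_*$ on $\Omega_n$. Hence $\langle\Gamma_*b,b\rangle\le C\mu$, and $v$ has covariance at most $C\Gamma_*^{-1}/n$. Summing over coordinates gives
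$$\|\Pi_{2l}h\|^2=O_P(l^{2a+2\kappa+1}/n),\qquad \|(I-\Pi_{2l})h\|_{-a}^2=O_P(l^{-2a}).$$
Since $h$ is independent of the second half, Lemma 3 yields $\|\hat\Pi_lh\|=O_P(l^{-s})$. Combine this with (5) and $\alpha-\theta=O_P(n^{-1/2})$. All these bounds depend only on the stated constants. □

### 4.2. Asymptotic Divergence of $\beta_m$

Take any two marginal covariances satisfying (C1). Put $\omega_j=(j-\frac12)\pi$ and $e_j(t)=\sqrt2\cos\omega_jt$. Let $W_1,W_2$ be standard Brownian motions that coincide on $[0,\frac12]$ and have independent increments afterwards. With further independent standard normals $\nu_{ij}$, define the *coupled design*
$$X_i=\sum_j\Big(\frac{\lambda_{ij}}{1+\omega_j^{-2\kappa}}\Big)^{1/2}\Big(\int e_j\,dW_i+\omega_j^{-\kappa}\nu_{ij}\Big)\phi_{ij}. \tag{6}$$
Its marginal covariances are the prescribed ones. The rest of Section 4 concerns this design.

Associate with $h\in H$ the functions
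$$F_i=\sum_j\{\lambda_{ij}/(1+\omega_j^{-2\kappa})\}^{1/2}h_{ij}e_j,$$
and set
$$|F|_t^2=\sum_j\omega_j^{2t}\langle F,e_j\rangle^2,\qquad q(F)^2=\int_{1/2}^1F^2+|F|_{-\kappa}^2.$$
Then $\|h\|_t\asymp|F_1|_{t+a}+|F_2|_{t+a}$, and
$$N(h)^2=\int_0^{1/2}(F_1+F_2)^2+q(F_1)^2+q(F_2)^2. \tag{7}$$
In particular, (C2) holds. Let $\iota F\in H$ correspond to the pair $(F,-F)$, so that $N(\iota F)=\sqrt2\,q(F)$.

We next define a random coefficient. Put $r=s+a$, fix an integer $R\ge r$, and let $\mathcal G$ be the Sobolev space $H_0^{R+1}(-1,1)$. For $k\ge2$, set
$$(\mathcal J_kG)(t)=k^{-2}2^{-k(r-1/2)}G\big(2^k(t-\tfrac12)\big).$$
Let $G_2,G_3,\dots$ be independent series with standard normal coefficients in an orthonormal basis of $\mathcal G$. They converge in $H_0^R$, since the embedding of $\mathcal G$ is Hilbert–Schmidt. For any fixed $\beta^0$ with $\|\beta^0\|_s<\infty$, put
$$\beta=\beta^0+\iota\sum_{k\ge2}\mathcal J_kG_k, \tag{8}$$
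independently of the predictors and of $z$. Interpolation gives $|\mathcal J_kG|_r\le Ck^{-2}\|G\|_{H^R}$, so $E\|\beta\|_s^2<\infty$.

"Almost every $\beta$" refers to (8). This law charges every $\|\cdot\|_s$-ball about $\beta^0$. A property holding almost surely for each $\beta^0$ therefore holds on a dense set.

For a given $l$, let $\mathcal T_l=\operatorname{span}(e_1,\dots,e_l)$. Let $B$ project onto the $e_j$ with $l/2\le\omega_j\le3l$; these belong to $\mathcal T_l$. Note that
$$|u|_0\le(\pi l)^\kappa q(u)\qquad(u\in\mathcal T_l). \tag{9}$$

If $m_i=l=\min(m_1,m_2)$, let $\Psi h$ be the projection of $(-1)^{i-1}F_i$ onto $\mathcal T_l$. Then $\Psi\iota u=u$ for $u\in\mathcal T_l$. For each real $t$,
$$\|h\|_t\ge c\,l^{t+a}|B\Psi h|_0. \tag{10}$$

We treat the population and the sample together. The case $n=\infty$ means that hats are removed, $\hat z_m=0$ and $l_n=\infty$.

**Lemma 4.** *The events $\Omega_n$ can be chosen so that*
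$$q(\Psi h)\le C\hat N(h)\qquad(h\in\hat V_m) \tag{11}$$
*whenever $l=\min(m_1,m_2)\le l_n$ and $m_1,m_2\le n/2$.*

**Proof.** For $n=\infty$, use (7). Otherwise suppose $m_2=l$, and condition on the samples of $W_1$ and $(\nu_{1j})$.

For $F_2\in\mathcal T_{l_n}$, the variable $\langle h_2,X_2\rangle$ is $\int_0^{1/2}F_2\,dW_1$ plus an independent Gaussian of variance $q(F_2)^2$. In $\mathbb R^n$, project away the first $\lfloor n/2\rfloor$ score vectors of $X_1$, together with the at most $l_n$ dimensions spanned by these integrals. Item (3) of Section 2 then gives, with probability tending to one,
$$q(F_2)\le2\hat N(h)$$
for all such $F_2$ and all $h_1$ in the leading $\lfloor n/2\rfloor$-dimensional sample eigenspace.

For $h\in\hat V_m$, replace $h_2$ by its projection onto the first $l$ true eigenfunctions. By (3),
$$q(\Psi h)\le2\hat N(h)+Cn^{-c_0}l^{-a-\kappa}\|h_2\|.$$
By (3) and (9), $\|h_2\|\le Cl^{a+\kappa}q(\Psi h)$. Absorbing the last term proves (11). □

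These pairs $m$ are admissible, since each $\hat\Gamma_i$ has rank $n$ almost surely.

**Lemma 5.** *For large $l$ and $(\log l)^{3/2}/l\le\Delta\le1/2$, there is a space $U(\Delta)$ of dimension at least $cl\Delta$, consisting of functions supported in $[\frac12-\Delta,\frac12]$, such that*
$$|\psi-B\psi|_0\le l^{-\kappa}|\psi|_0,\qquad q(B\psi)\le Cl^{-\kappa}|\psi|_0 .$$
*The first bound also holds for $\psi^+=\psi(\cdot-\Delta)$.*

**Proof.** With $x=(\frac12-t)/\Delta$, take
$$\psi(t)=w(x)\sum_kc_k\cos(4\pi kx),$$
where the integers $k$ satisfy $l\le4\pi k/\Delta\le2l$. Orthogonality on $[\frac14,\frac34]$ gives $|\psi|_0^2\asymp\Delta\sum c_k^2$. By item (6),
$$|\langle\psi,e_j\rangle|\le C\Delta\sum_k|c_k|\,\exp\{-c(\Delta\operatorname{dist}(\omega_j,[l,2l]))^{3/4}\}.$$
The same holds for $\psi^+$. Summation gives $|\psi-B\psi|_0\le Ce^{-c(l\Delta)^{3/4}}|\psi|_0$, and $(l\Delta)^{3/4}\ge(\log l)^{9/8}$. The bound on $q$ follows because $\psi$ vanishes on $[\frac12,1]$. □

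Put $J=\lceil(\log l)^{3/4}\rceil$ and $\delta=J/l$.

**Lemma 6.** *For each fixed integer $d\ge0$, uniformly over $u\in\mathcal T_l$,*
$$\sup_{|t-1/2|\le3\delta}|u^{(d)}(t)|\le l^{d+1/2+o(1)}q(u).$$

**Proof.** Let $q(u)=1$. By (9), $|u^{(k)}(\frac12)|\le\sqrt{2l}\,(\pi l)^{k+\kappa}$ for all $k$. For a large constant $C$, the Taylor polynomial of degree $\lceil C\log l\rceil$ is therefore within one of $u$ on the complex disc $|t-\frac12|\le(\log l)/l$.

This polynomial has $L^2$ norm at most two on $[\frac12,\frac12+(\log l)/l]$. Rescale that interval to $[-1,1]$ and apply item (5). On the disc $|t-\frac12|\le4\delta$ we have $\varrho\le1+C(J/\log l)^{1/2}$. Hence
$$|u(t)|\le Cl^{1/2}(\log l)\exp\{C(J\log l)^{1/2}\}=l^{1/2+o(1)}$$
there. Cauchy's estimate gives the derivative bounds. □

The next lemma is the main step. We move a wave packet from the first half of the interval into the second in short steps. After each step, least squares is used to cancel the part that has just entered. If all these corrections were small, the packet would arrive intact and yet remain negligible on the second half.

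Choose $k=k(l)$ with $2\delta\le2^{-k}<4\delta$, and define
$$L_m:\mathcal G\to L^2[0,1],\qquad L_mG=B\Psi(\hat P_m-I)\iota\mathcal J_kG.$$

**Lemma 7.** *Fix an integer $p\ge1$ and $\varepsilon\in(0,\kappa)$. There is $l_0$, independent of $n$, with the following property. On $\Omega_n$, the $p$-th singular value of $L_m$ is at least $l^{\kappa-r-\varepsilon}$ whenever $l_0\le l=\min(m_1,m_2)\le l_n$ and $m_1,m_2\le n/2$.*

**Proof.** Extend functions evenly about $0$ and oddly about $1$, and set
$$(Au)(t)=\tfrac12\{u(t+\delta)+u(t-\delta)\}.$$
Since $Ae_j=\cos(\omega_j\delta)e_j$, the operator $A$ preserves $\mathcal T_l$, commutes with $B$, and contracts every $|\cdot|_t$.

Fix a smooth $\zeta$ with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $(-2,2)$. For $\psi\in U(J\delta)$ and $0\le j<J$, define
$$u_0=B\psi,\qquad y_j=\zeta\big((\cdot-\tfrac12)/\delta\big)\,Au_j,\qquad u_{j+1}=\Psi\hat P_m(\hat\Pi_l\iota Au_j-\iota y_j).$$
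These functions depend linearly on $\psi$. In the estimates below, $|\psi|_0=1$.

*The iterates remain small in $q$.* By Lemma 6, $y_j=\mathcal J_kf_j$ with $f_j\in\mathcal G$, and
$$\|f_j\|_{\mathcal G}\le l^{r+o(1)}q(u_j),\qquad |y_j|_t\le l^{t+o(1)}q(u_j)\quad(0\le t\le R). \tag{12}$$
The support of $y_j$ has length at most $4\delta$, so each of its squared Fourier coefficients is at most $8\delta|y_j|_0^2$. Splitting the coefficients at index $\delta^{-1/2}$ gives, for large $l$,
$$|y_j|_{-\kappa}^2\le C(\delta^{1/2}+\delta^\kappa)|y_j|_0^2\le q(u_j)^2.$$

Moreover, $Au_j-y_j$ vanishes on $[\frac12,\frac12+\delta]$. On $[\frac12+\delta,1]$ it is dominated by $|Au_j|$, which there involves only values of $u_j$ on $[\frac12,1]$. Thus $q(Au_j-y_j)\le Cq(u_j)$.

Use (11), the $\hat N$-contractivity of $\hat P_m$, and then (2) and (3):
$$q(u_{j+1})\le C\big\{l^{-a-\kappa}|u_j|_a+q(Au_j-y_j)+n^{-1/2}(|u_j|_a+|y_j|_a)\big\}\le Cq(u_j).$$
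The last inequality uses (9), (12) and $l^{a+\kappa}\le\sqrt n$. Since $C^J=l^{o(1)}$, Lemma 5 gives
$$q(u_j)\le l^{-\kappa+o(1)}\qquad(0\le j\le J). \tag{13}$$

*Small singular values force small corrections.* Suppose the conclusion fails. Then $L_m$ has norm at most $l^{\kappa-r-\varepsilon}$ on a subspace of codimension at most $p-1$. Requiring all $f_j$ to lie in this subspace imposes at most $(p-1)J$ linear constraints. Since $\dim U(J\delta)\ge cJ^2$, some unit $\psi$ satisfies them.

For this $\psi$, (12) and (13) give $|L_mf_j|_0\le l^{-\varepsilon+o(1)}$. Since $\hat V_l\subset\hat V_m$,
$$B(u_{j+1}-Au_j)=B\Psi(\hat\Pi_l-\Pi_l)\iota Au_j-By_j-L_mf_j .$$
The first term has norm at most $Cq(u_j)$, by (3), (9) and (10). The second has norm at most $l^{-\kappa+o(1)}$. Summing over the steps yields
$$|Bu_j-A^jB\psi|_0\le l^{-\varepsilon+o(1)}\qquad(0\le j\le J).$$

*The packet nevertheless arrives.* The function $\psi^+=\psi(\cdot-J\delta)$ is supported in $[\frac12,1]$. Lemma 5 and (9) give $|\langle u_j,B\psi^+\rangle|\le Cq(u_j)$. Consequently,
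$$|\langle A^j\psi,B\psi^+\rangle|\le l^{-\varepsilon+o(1)}\qquad(0\le j\le J). \tag{14}$$

Let $T_J$ be the Chebyshev polynomial of degree $J$. The operator $T_J(A)$ averages the shifts by $\pm J\delta$, so
$$\langle T_J(A)\psi,B\psi^+\rangle\ge\tfrac12-l^{-\kappa}.$$
The absolute values of the coefficients of $T_J$ sum to at most $3^J=l^{o(1)}$. This contradicts (14) for large $l$. All estimates were uniform in $m$ and $n$. □

**Lemma 8.** *Fix $\varepsilon\in(0,\kappa)$, $\Lambda\ge1$ and $D\ge2$. There is $l_0$, independent of $n$, such that the following holds for $l_0\le l\le l_n$. Conditionally on any predictors in $\Omega_n$, with probability at least $1-l^{-D}$ over $(\beta,z)$,*
$$|B\Psi(\hat P_m\beta-\beta+t\hat z_m)|_0\ge l^{\kappa-r-\varepsilon}$$
*for all $|t|\le\Lambda$ and all $m$ with $\min(m_1,m_2)=l$ and $m_1,m_2\le n/2$.*

**Proof.** First fix $m$, and condition on $z$ and on every series in (8) except $G_{k(l)}$. Then $B\Psi(\hat P_m\beta-\beta)$ is Gaussian with covariance $L_mL_m^*$. Apply Lemma 7 with $\varepsilon/2$, and bound the Gaussian density in $p-1$ directions. The probability that this vector is within $2l^{\kappa-r-\varepsilon}$ of the span of $B\Psi\hat z_m$ is at most
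$$(2l^{-\varepsilon/2})^{p-1}. \tag{15}$$

It remains to handle all values $M$ of the larger level. Fix which curve has level $l$, and write $b_M=\hat P_m\beta$ and $z_M=\hat z_m$. The conditional expectation
$$e(M)=E\{\hat N(b_M)^2+\hat N(z_M)^2\}$$
is nondecreasing and bounded by a constant. Put $D_1=2(\kappa+r)+3$. The values of $\lfloor l^{D_1}e(M)\rfloor$ divide the levels into at most $Cl^{D_1}$ intervals.

Consider an interval with first element $M_0$. Because the projections are nested,
$$\hat N(b_M-b_{M_0})^2+\hat N(z_M-z_{M_0})^2$$
increases with $M$. Its terminal value, or limit, is a Gaussian quadratic polynomial with mean at most $l^{-D_1}$. By item (4), it is at most $l^{1-D_1}$ except with probability $C_pl^{-p}$.

In that case, (9) and (11) show that $B\Psi(b_M+tz_M)$ varies by at most $C\Lambda l^{-r-1}$ over the interval. Apply (15) at each $M_0$, take a union bound, and choose $p$ large. □

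**Lemma 9.** *For almost every $\beta$, both $i$, and all large $L$,*
$$\sum_{j>L}\beta_{ij}^2\ge L^{-2s-4}.$$

**Proof.** Fix a unit $G\in\mathcal G$ and take $8L\le2^k<16L$. The support of $\mathcal J_kG$ has length at most $2^{1-k}$, so at most half its squared norm lies in $\mathcal T_L$.

Each tail of $\beta$ thus contains an independent standard normal multiple of a vector of norm at least $cL^{-s}/\log^2L$. The stated bound fails with probability at most $CL^{-2}\log^2L$. Apply the Borel–Cantelli lemma. □

**Theorem 2.** *In the design (6), for almost every $\beta$, every real $t$ and every $\varepsilon>0$,*
$$\|\beta_m-\beta\|_t\ge l^{\kappa-s+t-\varepsilon}$$
*for all $m$ with $l=\min(m_1,m_2)$ sufficiently large. If $s<\kappa$, then $\inf_m\|\beta_m-\beta\|>0$, and*
$$\|\beta_m\|\to\infty,\qquad \frac{\langle\beta_m,\beta\rangle}{\|\beta_m\|\,\|\beta\|}\to0\qquad\text{as }l\to\infty .$$

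**Proof.** Apply Lemma 8 with $n=\infty$, the Borel–Cantelli lemma, and (10). For the infimum, bounded values of $l$ are covered by Lemma 9.

Finally, $N(\beta_m)\le N(\beta)$, so $N(\beta_m/\|\beta_m\|)\to0$. Since $\Gamma$ is injective, these unit vectors converge weakly to zero. □

**Corollary 1.** *In the design (6) with $s+a<\kappa$, for almost every $\beta$, the error in each curve's contribution $\int X_i\beta_i$ has variance tending to infinity as $l\to\infty$. The error in their sum has variance tending to zero.*

**Proof.** Theorem 1(i) controls the sum. Theorem 2 with $t=-a$ makes the larger of the two errors diverge, and hence both diverge. □

### 4.3. Asymptotic Lower Bounds for $\hat\beta$ and for All Estimators

By Lemma 5, the space $\mathcal U_l=\iota BU(\frac12)\subset V_l$ satisfies
$$\dim\mathcal U_l\ge cl,\qquad N(h)\le Cl^{-a-\kappa}\|h\|\quad(h\in\mathcal U_l). \tag{16}$$

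Define the oracle error
$$\mathcal E_n=\min_{m\text{ admissible}}\|\hat\beta_m-\theta\beta\|.$$
It bounds from below the error of every rule for choosing admissible levels, including cross-validation and rules based on explained variance.

**Theorem 3.** *In the design (6), the following hold for almost every $\beta$ and every response law satisfying (1).*

*(i) If $s<\kappa$, then $\mathcal E_n$ does not tend to zero in probability.*

*(ii) If $s\ge\kappa$, then for every $\varepsilon>0$,*
$$P\big(\mathcal E_n\ge n^{-(s-\kappa)/(2s+2a+1)-\varepsilon}\big)\to1 .$$

**Proof.** For an integer $\Lambda\geq1$, put
$$R_{n,m}=\inf_{1/\Lambda\le|t|\le\Lambda}\|\hat P_m\beta-\beta+t\hat z_m\|,\qquad R_n=\min_mR_{n,m}.$$
These variables do not involve the link. By (4), for large enough $\Lambda$ we have $\mathcal E_n\ge\frac12|\theta|R_n-O_P(n^{-1/2})$ with probability tending to one. It suffices to treat $R_n$ for each $\Lambda$.

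*Large levels.* Fix $\gamma>0$ and a sequence $n^\gamma\le L\le l_n$. By (2), (3) and (16), $\hat N(h)\le CL^{-a-\kappa}\|h\|$ on $\hat\Pi_L\mathcal U_L$. This space lies in $\hat V_m$ whenever $\min(m_1,m_2)\ge L$.

The covariance of $\hat z_m$ then has at least $cL$ eigenvalues above $cL^{2a+2\kappa}/n$. Its distance from the span of $\hat P_m\beta-\beta$ is at least $c(L^{2a+2\kappa+1}/n)^{1/2}$, except with conditional probability $e^{-cL}$. A union bound gives, for every fixed $\beta$ and with probability tending to one,
$$\min_{\min(m_1,m_2)\ge L}R_{n,m}\ge c\,(L^{2a+2\kappa+1}/n)^{1/2}. \tag{17}$$

*Small levels.* If $\min(m_1,m_2)\le L\le l_n$, one fitted coefficient function lies in a leading sample eigenspace of dimension $L$. By (3), on $\Omega_n$,
$$R_{n,m}\ge\min_i\Big(\sum_{j>L}\beta_{ij}^2\Big)^{1/2}-n^{-c_0}\|\beta\|. \tag{18}$$

(i) Work under the joint law of $\beta$ and the data, and write $l=\min(m_1,m_2)$. At $L=l_n$, the bound (17) tends to infinity. For a fixed large $L$, Lemma 8 and (10) give $R_{n,m}\ge1$ throughout $L\le l\le l_n$, except with probability $2/L+o(1)$. For $l<L$, the bound (18) has an almost surely positive limit by Lemma 9. Therefore
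$$\lim_{x\downarrow0}\limsup_nP(R_n\le x)=0.$$
By Fatou's lemma, the set of $\beta$ for which $R_n\to0$ in probability has measure zero.

(ii) We may take $\varepsilon$ small. Let $l_*=\lfloor n^{1/(2s+2a+1)}\rfloor$. For $l\ge l_*$, (17) gives the bound $cl_*^{\kappa-s}$.

Choose a small $\gamma>0$ with $\gamma(s+2)<\min(\varepsilon,c_0)$. For $l\le n^\gamma$, (18) and Lemma 9 give $R_{n,m}\ge n^{-\varepsilon}$ for large $n$.

For $n^\gamma\le l\le l_*$, take $D$ large in Lemma 8. With (10), it gives $R_{n,m}\ge cl_*^{\kappa-s-\varepsilon}$ on $\Omega_n$, outside an event of joint probability at most $n^{-2}$. The conditional probabilities of these events given $\beta$ are summable almost surely. Combining the three ranges proves (ii), since $\varepsilon$ is arbitrary. □

**Remark 2.** Rescaling the estimate does not help. Suppose $h=t\hat\beta_m$ satisfies $\|h-\beta\|\le x_n\to0$. The normal equations give $\hat N(h)^2=t\langle\hat b,h\rangle$, so $t=1/\theta+O_P(x_n+n^{-1/2})$. Hence $\mathcal E_n=O_P(x_n+n^{-1/2})$.

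**Theorem 4.** *In the design (6), let $Y=\eta+\xi$, with $\xi$ an independent standard normal. For each $\beta^0$ with $\|\beta^0\|_s<\infty$, there is $c>0$ such that*
$$\liminf_n\ \inf_T\ \sup_{\|\beta-\beta^0\|_s\le1}P\big(\|T-\beta\|\ge cn^{-s/(2s+2a+2\kappa+1)}\big)\ge\tfrac12,$$
*where $T$ ranges over all estimators. For sufficiently large $K$, the rate in Theorem 1(iii) is therefore minimax over the class stated there.*

**Proof.** Take $l\asymp n^{1/(2s+2a+2\kappa+1)}$. The ball of radius $c_1l^{-s}$ in $\mathcal U_l$ contains $2^{\dim\mathcal U_l}$ points separated by half that radius. Add them to $\beta^0$. For $c_1\le1$, they satisfy the smoothness constraint.

By (16), their pairwise Kullback–Leibler divergences are at most $Cc_1^2nl^{-2s-2a-2\kappa}\le Cc_1^2l$. Fano's inequality gives the result for small $c_1$. If $\beta^0\ne0$, these models eventually lie in the class of Theorem 1(iii) for large $K$, and they have $\theta=1$. □

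## 5. Application

In (6), choose $\phi_{ij}(t)=\sqrt2\sin\omega_jt$ and $\lambda_{ij}=\omega_j^{-2}+\omega_j^{-2-2\kappa}$. Then $a=1$ and
$$X_i=W_i+S_i,\qquad S_i(t)=\sqrt2\sum_j\omega_j^{-1-\kappa}\nu_{ij}\sin\omega_jt .$$
The processes $S_1,S_2$ are independent and are $\kappa$ derivatives smoother than Brownian motion. For $\kappa=1$, each is the integral of a time-reversed Brownian motion.

The two curves therefore share their rough fluctuations in one season and fluctuate independently in the other. They have the same marginal law and well-spaced eigenvalues. Table 2 lists the exponents $e$ in the worst-case error $n^{-e}$.

**Table 2.** Rate exponents for the Brownian design, from Theorems 1, 3 and 4.

| $\kappa$ | $s$ | Truncate, then fit (oracle levels) | Fit, then truncate (minimax) |
|---|---|---|---|
| 1 | 1/2 | inconsistent | 1/12 |
| 1 | 2 | 1/7 | 2/9 |
| 3 | 5/2 | inconsistent | 5/28 |

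In the last row, each curve and its coefficient function satisfy the eigenvalue and coefficient decay conditions of [2]. Every truncated model is correctly specified, and its population index converges to the true one by Theorem 1(i). Nevertheless, its pair of coefficient functions becomes orthogonal to the true pair.

## 6. Conclusions

For two Gaussian curves under (1) and (C1)–(C3), separate truncation can recover the coefficient functions throughout the model exactly when their smoothness is at least the order of collinearity. Below this threshold, there are identifiable models in which no admissible choice of levels makes least squares consistent. Above it, the method remains polynomially suboptimal in the worst case. Fitting first and truncating afterwards is minimax optimal on both sides of the threshold.

The results have three limits. First, Theorem 3 concerns least squares under a general link. For the iterated quasi-likelihood estimator of [6], Theorem 2 shows that the population target fails, but we have not analyzed its sampling error. Second, the optimal tuning of $\tilde\beta$ uses $s+a+\kappa$. Third, the lower bounds are asymptotic, and we have not determined the truncation levels at which the effect becomes numerically large.
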